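# Exact Moment Conditions for the Robust Local Linear Estimator: Case of Spatial Data with an Arbitrary Single-Index Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how heavy the tails of the response can be for the local linear M-estimator when nothing is assumed about the law of the covariate. The covariate is real, or functional and seen through one real index. The loss ρ is convex, differentiable and doubling, the kernel is a standard compactly supported one, and the bandwidth is $n^{-\alpha}$. Put $q=1/(1-\alpha)$. For independent sites and a given law of $Y$, the estimator converges in probability at almost every point, for every covariate, if and only if $E\rho(Y)<\infty$. It converges almost completely if and only if $E\rho(Y)^{q+1}<\infty$. For a bounded score, a bounded regression function and i.i.d. errors independent of the covariate, the exact condition for almost complete convergence is $P(|e|>y)=O(y^{-q})$. In particular, Cauchy errors can destroy the almost complete convergence of the Huber fit. The first and third criteria are unchanged under sufficiently fast polynomial mixing, and the second remains sufficient with a larger exponent.

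**Keywords:** Spatial data, Robust regression, Local linear method, Distribution-free consistency, Strong mixing.

**AMS Mathematics Subject Classification 2020:** 62G08, 62G20, 62G35, 62M30.

---

## 1. Introduction

Spatial data in economics and the environmental sciences often have heavy tails, and local M-estimation is a standard way to smooth them. Its local linear version was studied in **(Fan, Hu and Truong 1994)** for independent data and in **(Cai and Ould-Saïd 2003)** for time series. Building on **(Barrientos-Marin, Ferraty and Vieu 2010)**, it was extended to functional covariates in **(Belarbi, Chemikh and Laksaci 2018)** and to mixing functional fields in **(Abeidallah, Belguerna and Laala 2022)**. That last paper is our starting point. Its almost complete convergence theorem requires moments of the score $\psi=\rho'$ only, so a bounded score allows any tails. It also assumes, in its hypotheses (H1) and (H6), that the rescaled local design has a non-degenerate limit. Regularity conditions on the design also appear in **(Gaïffas 2005)**, **(Matsuoka and Torrent 2026)** and **(Im and Kurisu 2026)**.

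Local constant fits need no such condition. For i.i.d. samples, the Nadaraya–Watson estimator converges at almost every point, under every design, when $E|Y|<\infty$. It converges completely when $Y$ is bounded; see **(Devroye 1981)** and **(Greblicki, Krzyżak and Pawlak 1984)**. Applied to $\psi(Y-t)$, this shows that a local constant M-estimator with bounded score needs no moment at all; see also **(Boente and Fraiman 1989)**.

For least squares local linear fits, the distribution-free theorems of **(Stone 1977)** and **(Kohler 2002)** modify the estimator by trimming its weights or bounding its coefficients. The matrix-weighted Doob inequality of **(Culiuc and Treil 2019)** and **(Petermichl, Pott and Reguera 2018)** controls unmodified least squares fits on nested partitions. To our knowledge, no distribution-free theorem or exact moment condition is available for the unmodified estimator with a robust loss.

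We show that the design hypotheses can be removed for a single-index covariate, and we find the exact cost: *moments of the loss are needed, even when the score is bounded.*

Our examples rest on leverage, whose effect on convex M-estimators is classical **(He, Jurečková, Koenker and Portnoy 1990; Ellis and Morgenthaler 1992)**. For the instability of local least squares, see **(Seifert and Gasser 1996)**. Here one fixed distribution produces failure at most points, for every law of $Y$ that violates the stated condition. The matching positive results compare the local line with a global isotonic regression.

Section 2 describes the model, Section 3 lists the hypotheses and Section 4 states the theorems. The proofs are in Section 5.

## 2. Presentation of the spatial model and of the estimator

Let $(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field with the marginal law $P$ of a pair $(X,Y)$. It is observed on $I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$, and $n=n_1\cdots n_N$. Limits and sums over $\mathbf n$ are restricted to $n_j\le 2n_k$ for all $j,k$. The number of such $\mathbf n$ with $t\le n\le 2t$ is of order $t$.

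For a functional covariate, we take both locating functions of **(Abeidallah, Belguerna and Laala 2022)** equal to $T(z)-T(x)$, where $T$ is a fixed real functional. The estimator then depends only on $T(X)$. We therefore write $X$ for this real variable, and μ for its law. **Nothing is assumed about μ.**

The robust regression $\Theta_x$ is the set of minimizers of
$$t\mapsto E[\rho(Y-t)-\rho(Y)\mid X=x].$$
It is a single point when ρ is strictly convex. The estimator is $\hat\theta_x=\hat a$, where $(\hat a,\hat b)$ is any measurable minimizer of
$$\sum_{\mathbf i\in I_{\mathbf n}}\rho\big(Y_{\mathbf i}-a-b(X_{\mathbf i}-x)\big)\,K\big((X_{\mathbf i}-x)/h\big).\tag{1}$$

We call it *weakly consistent* if, for μ-almost every $x$ and every $\varepsilon>0$,
$$P\big(\operatorname{dist}(\hat\theta_x,\Theta_x)>\varepsilon\big)\to0.$$
We call it *completely consistent* if these probabilities are summable over $\mathbf n$.

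## 3. Hypotheses

Fix $\alpha\in(0,1)$ and put $q=1/(1-\alpha)$.

**(A1)** There is $\delta>2Nq$ such that, for events $F,F'$ generated by disjoint finite sets of sites $S,S'$,
$$|P(F\cap F')-P(F)P(F')|\le C\min(\operatorname{Card}S,\operatorname{Card}S')\operatorname{dist}(S,S')^{-\delta}.$$

**(A2)** The loss ρ is convex and differentiable, with derivative ψ. It satisfies $\rho(0)=0<\rho(y)$ for $y\ne0$, and $\rho(\pm2y)\le C\rho(y)$ for $|y|\ge1$.

**(A3)** The kernel $K$ is even, positive on $(-1,1)$ and zero outside $[-1,1]$, with $K(0)=1$. On $[0,1]$ it is $C^1$ and non-increasing, and $(1-u)|K'(u)|\le CK(u)$.

**(A4)** The bandwidth is $h=n^{-\alpha}$.

**Comments on the hypotheses**

Condition (A1) follows from conditions (3)–(5) of **(Abeidallah, Belguerna and Laala 2022)** when $\delta>2Nq$. Their bandwidth condition asks for $\delta>5Nq$ when the small ball probability is of order $h$. Condition (A2) covers the Huber, pseudo-Huber, expectile and quadratic losses. Condition (A3) covers the uniform, triangular, Epanechnikov and biweight kernels.

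We use the differentiability of ρ only through that of the conditional risk. The results therefore also hold for the quantile loss, within the class of models whose conditional laws have no atoms.

## 4. Main results

In all three theorems, (A2)–(A4) hold, $Q$ is a probability law on $\mathbb R$, and $\omega\in(0,1)$ is arbitrary.

**Theorem 1.**

*(i) If $\int\rho\,dQ<\infty$, the estimator is weakly consistent for every field satisfying (A1) with $Y\sim Q$.*

*(ii) Otherwise, there are an i.i.d. field with $Y\sim Q$ and a set of μ-measure at least $1-\omega$ on which $\limsup_{\mathbf n}P(|\hat\theta_x|>B)\ge1/2$ for every $B$.*

**Theorem 2.**

*(i) If $\int\rho^{q+1}dQ<\infty$, the estimator is completely consistent for every i.i.d. field with $Y\sim Q$. The same holds under (A1) if $\int\rho^s\,dQ<\infty$ for some $s>(2-\alpha)/(1-\alpha-2N/\delta)$.*

*(ii) If $\int\rho^{q+1}dQ=\infty$, there are an i.i.d. field with $Y\sim Q$ and a set of μ-measure at least $1-\omega$ on which*
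$$\sum_{\mathbf n}P(|\hat\theta_x|>B)=\infty\quad\text{for every }B.\tag{2}$$

**Theorem 3.** *Let ψ be bounded. Consider fields $Y_{\mathbf i}=f(X_{\mathbf i})+e_{\mathbf i}$, where $f$ is bounded and measurable, and the $e_{\mathbf i}$ are i.i.d. with law $Q$ and independent of the covariate field.*

*(i) If $\sup_{y>0}y^qP(|e|>y)<\infty$, the estimator is completely consistent for every such field satisfying (A1).*

*(ii) Otherwise, there is such a field, with $f=0$ and i.i.d. covariates, for which (2) holds on a set of μ-measure at least $1-\omega$.*

In all the examples, $\Theta_x$ is non-empty and compact.

For Huber's loss, the condition of Theorem 1 is $E|Y|<\infty$. This is the same condition under which the non-robust Nadaraya–Watson estimator is consistent. With $h=n^{-1/5}$, Theorem 2 requires exactly $9/4$ moments.

Theorem 3(ii) applies, for every α, to $\rho(y)=\sqrt{1+y^2}-1$ with Cauchy errors. This example meets the requirements of **(Abeidallah, Belguerna and Laala 2022)** on the dependence, loss, conditional law, locating functions and bandwidth. Their design hypotheses (H1) and (H6) therefore cannot both be deleted, even if the rate is given up and only almost every $x$ is considered.

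We do not claim that the exponent in Theorem 2(i) is sharp for finite δ.

## 5. Proofs

The letters $c,C$ denote positive constants. Put $\xi=1+\rho$. By (A2) and convexity, for some $D\ge1$,
$$c|y|\le\xi(y)\le C(1+|y|)^D,\qquad |\psi(y)|\le \frac{C\xi(y)}{1+|y|},\qquad \xi(y')\le C\xi(y)\ \text{ if }|y'|\le2|y|+1.\tag{3}$$
In particular $\xi(y+y')\le C(\xi(y)+\xi(y'))$. We write $P_n$ for the empirical measure, and
$$W=[x-h,x+h],\qquad \phi=\mu(W),\qquad k(z)=K((z-x)/h),$$
$$m_h=m_h(x)=\min\{\mu[x-h/2,x],\ \mu[x,x+h/2]\}.$$
The function $k$ is a mixture of indicators of closed subintervals of $W$ centred at $x$. An inequality between measures on such intervals therefore passes to integrals of $k$. We use this without further comment.

**Lemma 1.** *Let μ and τ be finite measures on $\mathbb R$, with μ of bounded support.*

*(a) The union Ω of the intervals $I$ with $\tau(I)>\mu(I)$ satisfies $\mu(\Omega)\le2\tau(\mathbb R)$. For $f\in L^1(\mu)$ and μ-almost every $x$, the μ-averages of $f$ over shrinking intervals containing $x$ tend to $f(x)$.*

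*(b) If $I$ is an interval with $|I|\le2h$, then $\mu\{x\in I:m_h(x)\le u\}\le8u$.*

*(c) Almost every $x$ lies in one of the compact sets $E_\sigma=\{x:m_h(x)\ge\sigma h\text{ for all }h\le1\}$, $\sigma>0$. Almost every $x$ also satisfies $\phi\le Cm_h\log^2(1/h)$ for small $h$.*

*(d) Outside a set of μ-measure at most $6\tau(\mathbb R)$, every $x$ satisfies*
$$\tau\{z:2r\le|z-x|\le u\}\le2\mu([x-u,x+u]\setminus O)$$
*for all $r,u>0$ and all intervals $O$ contained in $[x-r,x)$ or in $(x,x+r]$.*

**Proof of Lemma 1.**

(a) These are the classical maximal inequality and differentiation theorem on the line. They hold for any μ because every finite family of intervals has a subfamily with the same union and overlap at most two.

(b) Cut $I$ into four pieces $I'$ of length at most $h/2$. The points $x\in I'$ with $\mu(I'\cap(-\infty,x])\le u$ have measure at most $u$. The same holds on the other side.

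(c) The function $m_h$ is upper semicontinuous, so $E_\sigma$ is closed, and it lies in the support of μ. Apply (a) with τ equal to $2\sigma$ times Lebesgue measure on a large interval, and let $\sigma\to0$. This gives the first claim.

Next apply (b) to each dyadic interval $I$ of length $h=2^{-j}$, with $u=\mu(5I)/j^2$, where $5I$ is the closed concentric enlargement. The exceptional sets have total measure $O(j^{-2})$. The Borel–Cantelli lemma and monotonicity in $h$ give the second claim.

(d) Suppose the inequality fails at $x\notin\Omega$. By symmetry, consider the case
$$\tau[x+2r,x+u]>\mu([x-u,x+u]\setminus O).$$
Since $x\notin\Omega$, the interval $O$ lies to the right of $x$. The interval $(x+r,x+u]$ misses $O$, so it lies in a component $G$ of Ω. The left endpoint $a$ of $G$ belongs to $[x,x+r]$.

Let $\tau_G$ be the image of $\tau|_G$ under $z\mapsto2a-z$. This reflection sends $[x+2r,x+u]$ into $[x-u,x]$, so $\tau_G[x-u,x]>\mu[x-u,x]$. By (a), such points $x$ have measure at most $2\tau(G)$. Sum over $G$ and over the two sides, and add $\mu(\Omega)$. ∎

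### Proof of the theorems, parts (i)

In each case $E\rho(Y)<\infty$. Clipping $X$ to a large interval changes neither $\Theta_x$ nor, for small $h$, the estimator at interior points. We may thus assume that $X$ is bounded.

Let $\mathcal X$ be the smallest interval of full μ-measure. Put $R(z,t)=E[\rho(Y-t)\mid X=z]$, and let $R'$ be its derivative in $t$. Constants may now depend on $x$, but not on $\mathbf n$ or on the slope $b$. Lemmas 2–5 below are proved at the end of the section.

**Lemma 2.** *For $j\ge1$ there are finite measures $\nu_j$ and functions $g_j:\mathcal X\to\mathbb R$, with $g_j(z)-2^jz$ non-increasing, such that $S_j(z)=R'(z,g_j(z))$ is integrable and the following hold.*

*(a) $\sum_j2^j\nu_j(\mathbb R)\le2E\rho(Y)$.*

*(b) If $w$ and $f\ge0$ are bounded, and $w(z')-w(z)\le\int_z^{z'}f(u)\,du$ for all $z<z'$, then $\int S_jw\,d\mu\ge-\int f\,d\nu_j$.*

*(c) $S_j\to0$ μ-almost everywhere.*

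Fix rationals $t_1<t_2$ and $\varepsilon,\kappa\in(0,1)$, and an integer $j_0$. Let $A$ be the set of $z\in\mathcal X$ such that
$$R'(z,t_1)\le-2\kappa,\qquad R'(z,t_2)\ge2\kappa,\qquad |S_j(z)|\le\kappa\ \text{ for all }j\ge j_0.$$
We impose the last condition also on the functions given by Lemma 2 when the $z$-axis is reversed.

There are countably many such sets, and almost every $x$ with $\Theta_x\subset(t_1,t_2)$ lies in one of them. Lower deviations are handled by reflecting $Y$ and ρ. It therefore suffices to bound $P(\hat\theta_x\ge t_2+3\varepsilon)$ for almost every $x\in A$.

Put $J_i=[t_1-i\varepsilon,t_2+i\varepsilon]$, $d=|J_3|$ and $\eta=\varepsilon/(2d)\le1/12$. For $b\in\mathbb R$ define
$$\ell_b(z)=t_2+3\varepsilon+b(z-x),\qquad O_b=\ell_b^{-1}(J_2),\qquad M_b=\int_{A\setminus O_b}k\,d\mu.$$
The interval $O_b$ lies on one side of $x$, and
$$\varepsilon\le|b||z-x|\le d\quad\text{for }z\in O_b.\tag{4}$$
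By Lemma 1(a) applied to $1_A$, we have $M_b\ge cm_h$ for small $h$, uniformly in $b$.

Given $L\ge d$, call $z$ *near* if $|b||z-x|\le L$, and *far* otherwise.

**Lemma 3.** *For almost every $x\in A$, all small $h$ and every $b$, there is $t\in J_1$ with the following property. Put*
$$\ell_b^*=\ell_b-\eta(\ell_b-t),\qquad \Delta_b(z,y)=\rho(y-\ell_b(z))-\rho(y-\ell^*_b(z)).$$
*Let $\tilde\Delta_b$ equal $\Delta_b$ for near $z$ and $1$ for far $z$. Then, for all $L\ge d$,*
$$P(k\tilde\Delta_b)\ge c_0M_b,\qquad c_0=\kappa\eta\varepsilon/2.$$

**Lemma 4.** *Under (A1) there is $\gamma_0\in(0,1-\alpha)$ with the following property. For deterministic intervals $W_{\mathbf n}$ with $\mu(W_{\mathbf n})\ge ch$, outside events of summable probability,*
$$|(P_n-P)(I\times I')|\le\mu(W_{\mathbf n})\,n^{-\gamma_0}\quad\text{for all intervals }I\subset W_{\mathbf n},\ I'\subset\mathbb R.$$

We also need the blocking scheme of **(Tran 1990)**. Cover $I_{\mathbf n}$ by $O(n/V)$ cubes of volume $V\le n$, and sort them by parity into $2^N$ classes.

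The coupling lemma of **(Carbon, Tran and Wu 1997)** gives the following under (A1). Variables $U_1,\dots,U_M\in[0,B]$ generated by distinct cubes of one class can be coupled with independent variables $U_l^*$ having the same laws, so that $\sum_lE|U_l-U_l^*|\le CMBV^{1-\delta/N}$. For block sums of terms lying in $[0,u]$, Markov's inequality yields
$$P\Big(\sum_l|U_l-U_l^*|>Vu\Big)\le CnV^{-\delta/N}.\tag{5}$$

**The common step.** Suppose $\hat\theta_x\ge t_2+3\varepsilon$, and let $\ell_b$ minimize (1) among lines with value $t_2+3\varepsilon$ at $x$. By convexity, no line with a smaller value at $x$ does better. The line $\ell_b^*$ has a smaller value at $x$. Hence
$$P_n(k\Delta_b)\le0\quad\text{for some }b.\tag{6}$$

Take $L=n^\gamma$ with $\gamma=\gamma_0/(6D+7)$, and work on the event of Lemma 4 for $W$. By Lemma 1(c), $\phi L^{-a}=o(m_h)$ for every $a>0$.

For near $z\in W$ and $|y|\le L^2$, the function $k\Delta_b$ is bounded by $CL^{2D}$. It is also $CL^{2D}$-Lipschitz in the variables $y$, $bz$ and $z/h$, whose ranges have length at most $2L^2$. For far $z$, we have $k\tilde\Delta_b=k$. Thus $k\tilde\Delta_b1_{|y|\le L^2}$ is within $1/L$ of a step function on $CL^{4D+6}$ rectangles, and
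$$|(P_n-P)(k\tilde\Delta_b1_{|y|\le L^2})|\le CL^{6D+6}\phi n^{-\gamma_0}+3\phi/L\le C\phi/L.$$

For $|y|>L^2$, (3) gives $|\tilde\Delta_b|\le CL\xi(y)/|y|$. The $P$-integral of this bound over $\{z\in W,\ |y|>L^2\}$ is $O(\phi/L)$, by Lemma 1(a). Lemma 3 now gives, for large $n$ and all $b$,
$$P_n(k\Delta_b)\ge\tfrac12c_0M_b-C\mathcal E+F_b,\tag{7}$$
where
$$\mathcal E=L\,P_n\big(1_W\,\xi(y)|y|^{-1}1_{|y|>L^2}\big),\qquad F_b=P_n\big(k(\Delta_b-1)1_{\rm far}\big).$$

For far $z$ and large $n$,
$$\Delta_b-1\ge\begin{cases}c|b||z-x|&\text{if }|y|\le L/2,\\-C\xi(y)&\text{for all }y,\\-C|b||z-x|&\text{for all }y,\text{ if ψ is bounded.}\end{cases}\tag{8}$$
In the first case, $\ell_b^*(z)$ lies between $y$ and $\ell_b(z)$, at distance at least $1$ from $y$. The second bound follows from the convexity inequality $\Delta_b\ge\eta[\rho(y-\ell_b)-\rho(y-t)]$. The third is the Lipschitz bound.

In view of (6) and (7), it remains to show that $\mathcal E$ and the negative part of $F_b$ are small compared with $M_b$, uniformly in $b$.

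**Theorem 1(i).** We have $E\mathcal E=O(\phi/L)=o(m_h)$. Define
$$\tau_L(dz)=E[\xi(Y);\,|Y|>L/2,\ X\in dz],\qquad U(r)=P_n\big(k\,\xi\,1_{|y|>L/2}1_{|z-x|\ge r}\big).$$
By (8), $F_b\ge-CU(L/|b|)$. The measures $\tau_L$ decrease to zero as $L\to\infty$.

Put $p=\int_Ak\,d\mu$. Apply Lemma 1(a) with $L$ fixed, and then let $L$ grow. This gives $EU(0)=o(p)$. Markov's inequality therefore handles all $b$ with $M_b\ge p/3$.

For each remaining $b$, the interval $O_b$ carries more than two thirds of $p$. Any two of these intervals meet. By (4), the corresponding values of $|b|$ differ by a factor of at most $d/\varepsilon$.

Choose one remaining slope $b_0$ with $M_{b_0}\le2M_b$ for all the others, and put $r=d/|b_0|$. For large $n$, all remaining $b$ satisfy $U(L/|b|)\le U(2r)$. Apply Lemma 1(d) to $\mu|_A$ and to each integer multiple of $\tau_L$, with $O=O_{b_0}$. Since $\tau_L\downarrow0$, we obtain $EU(2r)=o(M_{b_0})$ for almost every $x\in A$. The probability of (6) therefore tends to zero. ∎

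**Theorem 2(i).** Put $U=P_n(1_W\,\xi\,1_{|y|>L/2})$. Then $\mathcal E\le U$ and $F_b\ge-CU$. It suffices to prove $\sum_{\mathbf n}P(U>\lambda m_h)<\infty$ for each rational $\lambda>0$. We truncate in the manner of **(Baum and Katz 1965)**.

Define β by $s=(2-\alpha)/(1-\alpha-\beta)$, and take cubes of volume $V\asymp n^\beta$. In the mixing case $\beta>2N/\delta$. In the i.i.d. case $s=q+1$ and $\beta=0$; we take $V=1$, and no coupling is needed. Fix an integer $a\ge4/\gamma$ and put
$$u=\frac{\lambda n\,m_h(x)}{2^N(a+1)V}.$$
By Fubini's theorem and Lemma 1(b),
$$\int_{E_\sigma}\sum_{\mathbf n}nP(X\in W,\ \xi(Y)>u)\,\mu(dx)\le C\sum_{\mathbf n}n^\beta E\big[\xi(Y);\ \xi(Y)\ge cn^{1-\alpha-\beta}\big]\le CE\xi(Y)^s.$$
For almost every $x$, we may therefore discard the terms of $nU$ that exceed $u$.

The remaining block sums lie in $[0,Vu]$. Since $s>2$, Lemma 1(a) bounds their total mean by
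$$CnL^{-1}E[\xi(Y)^2;X\in W]\le Cn\phi/L\le n^{-\gamma/2}Vu.$$
Chernoff's inequality gives, in each class,
$$P\Big(\sum_lU_l^*>aVu\Big)\le(Cn^{-\gamma/2})^a=O(n^{-2}).$$
In the mixing case the bound (5) is summable, because $\beta\delta/N>2$. Outside these events, $nU\le2^N(a+1)Vu=\lambda nm_h$. ∎

**Theorem 3(i).** Fix σ and take $x\in E_\sigma$. Call an observation an *outlier* if $|Y|>L/2$. On the event of Lemma 4, $\mathcal E\le C\phi/L$, and $W$ contains at most $Cn\phi(L^{-q}+L^{-2})$ outliers.

Number the observations in $W$ by decreasing $w_i=k(X_i)|X_i-x|$, breaking ties by site. Given the covariates, they are outliers independently, each with probability at most $CL^{-q}$. Fix a small $\lambda>0$. The probability that, for some $r\ge r_0$, more than $\lambda r$ of the first $r$ observations are outliers is at most
$$\sum_{r\ge r_0}2^r(CL^{-q})^{\lambda r}.$$
This is $O(n^{-2})$ for a large fixed $r_0$, and we exclude this event.

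By (8), the far observations with $|b|w_i\le L$ contribute at least $-Cn\phi(L^{1-q}+L^{-1})=-o(nm_h)$ to $nF_b$. The observations with $|b|w_i>L$ are all far, and they form an initial segment $i\le r(b)$.

With the constants of (8), put $s_i=c$ for non-outliers, $s_i=-C$ for outliers with $i>r_0$, and $s_i=0$ for the other outliers. Then
$$nF_b\ge|b|\sum_{i\le r(b)}s_iw_i-C\sum_{i\le r_0}\min(|b|h,\ 1+|Y_i|)-o(nm_h).\tag{9}$$
For small λ, all partial sums $\sum_{i\le r}s_i$ are non-negative, and they are at least $cr/2$ when $r\ge r_0$. By Abel summation, the first term of (9) is non-negative. We distinguish two cases.

*Case 1: $[x+h/4,x+h/2]$ meets $E_\sigma$.* Then $\mu[x+h/4,x+3h/4]\ge\sigma h/2$. By Lemma 4, outside events of summable probability, at least $cnh$ observations have $w_i\ge c_1h$, where $c_1=K(3/4)/4$.

If $c_1|b|h>L$, Abel summation bounds the first term of (9) below by $c\,nh\cdot|b|h$, which dominates the second term. Otherwise the second term is $O(L)=o(nm_h)$. Either way, (6) is excluded.

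*Case 2: $[x+h/4,x+h/2]$ misses $E_\sigma$.* Now (6) forces $\max_{i\le r_0}|Y_i|\ge cnm_h$. Since $(nh)^q=n$, this has probability at most $Cn^{-1}(h/m_h)^q$.

In this case $x$ is within $h/4$ of the left endpoint of a component $G$ of $\mathbb R\setminus E_\sigma$ with $|G|\ge h/4$. For any interval $I$ of length $h$, Lemma 1(b) and $q>1$ give
$$\int_{I\cap E_\sigma}(h/m_h)^q\,d\mu\le\sum_{j\ge0}(\sigma2^j)^{-q}\,8\sigma2^{j+1}h\le Ch.$$
Consequently,
$$\int_{E_\sigma}\sum_{\mathbf n\text{ in Case 2}}\frac1n\Big(\frac h{m_h}\Big)^q d\mu\le C\sum_G\ \sum_{\mathbf n:\,h\le4|G|}\frac hn\le C\sum_G\min(1,|G|)<\infty.$$
The probabilities of (6) are thus summable for almost every $x$. ∎

### Proof of the theorems, parts (ii)

The three examples use the same finite configuration.

**Lemma 5.** *There is $\varepsilon_0\in(0,1/8)$, depending only on ρ and $K$, such that for every $B\ge1$ there are $B'\ge6B$ and Λ with the following property. Let $y\ge4B'$. Consider data $(\zeta_i,Y_i)$, with weights in $[K(1/2),1]$, consisting of:*

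- *$\nu\ge1$ core points with $\zeta_i\in[0,2B']$, at least $(1-4\varepsilon_0)\nu$ of which have $\zeta_i\le1$ and $|Y_i|\le B$;*
- *$\nu'$ remote points with $\zeta_i=y$ and $Y_i\ge y$, where $\nu'\rho(y)\ge\Lambda\nu$.*

*Assume either that ψ is bounded or that all core points have $|Y_i|\le B$. Then every line minimizing the weighted loss satisfies $|\ell|>B$ on $[B',2B']$.*

After a reflection, we may assume that the right tail of $Q$ violates the condition of the theorem. Choose $B_0\ge1$ with $p_0=Q[-B_0,B_0]\ge1-\min(\omega,\varepsilon_0)$. Since $Q$ has unbounded support, $p_0<1$.

**Cells.** Start with the uniform measure of mass $p_0$ on $[0,1]$. Before each stage, the measure will be uniform on each of finitely many disjoint closed intervals. At stage $j$ we use Lemma 5 with $B=B_0+j$.

Let $I$ be one of these intervals, with density $a$. Lay cells side by side from its left end until half of $I$ is covered, and leave the rest unchanged. Each cell has parameters $(t,y,\pi)$ and length $4t^{-\alpha}\le|I|/4$. In a cell with centre $z_0$, use the coordinate $\zeta=4yt^\alpha(z-z_0)$ and do the following.

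- Spread a fraction $1-\varepsilon_0$ of the cell's mass uniformly on $\{0\le\zeta\le1\}$.
- Spread the rest uniformly on the *target* $\{B'\le\zeta\le2B'\}$.
- Add an atom of mass π, called a *satellite*, at $\zeta=y$. Satellites are never modified afterwards.

**Parameters.** Put $p_l=Q[2^l,2^{l+1})$ for $l\ge1$. For Theorems 1 and 2, run through successive large values of $l$ not used before. For each, take $y=2^l$ and lay up to $\lfloor p_l/\pi\rfloor$ cells. At their satellites, $Y$ has the law $Q$ conditioned on $[2^l,2^{l+1})$.

- *Theorem 1.* Take $\pi=32\Lambda at^{-\alpha}/\rho(y)$, with $t$ so large that $t^{-\alpha}\le2^{-l}$ and $t\pi\ge100$. The available cells have total length at least $c\,p_l\rho(2^l)-4t^{-\alpha}$.
- *Theorem 2.* Define $t$ by $\rho(y)=16\Lambda at^{1-\alpha}$, and take $\pi=t^{-2}$. The available cells have total length at least $c\,p_l\rho(2^l)^{q+1}-4t^{-\alpha}$.

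Here $c$ depends on $a$ and Λ but not on $l$. In both cases the terms $4t^{-\alpha}$ are summable over $l$, while the main terms have an infinite sum. Finitely many values of $l$ therefore cover half of $I$, however large the first one is.

- *Theorem 3.* Use one large $y$ for all the cells of $I$. Define $t$ as for Theorem 2, and take $\pi=1/t$. Since $t\ge cy^q$, we can choose $y$ arbitrarily large with $tQ[y,\infty)\ge1$.

In all three cases, the values of $t$ and $at^{1-\alpha}$ at a stage can be made arbitrarily large, and its total satellite mass arbitrarily small. We choose them so that:

- each $t$ is more than twice those of earlier stages;
- the satellites created after the stage of a given $t$ have total mass at most $1/(100t)$;
- all satellites together have mass at most $1-p_0$.

**The law.** The nested intervals define a limit measure $\mu_\infty$ of mass $p_0$. Given the interval containing $x$ before a stage, the $\mu_\infty$-probability that $x$ falls in a target of that stage is at least $\varepsilon_0/2$. Hence $\mu_\infty$-almost every $x$ lies in infinitely many targets.

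For Theorems 1 and 2, let $Y$ have the law $Q$ conditioned on $[-B_0,B_0]$ over $\mu_\infty$. Add the satellites, and place the unused part of $Q$ at $X=1+\lceil|Y|\rceil$. Then $Y\sim Q$, and all conditional laws have bounded support.

For Theorem 3, let μ consist of $\mu_\infty$, the satellites and an atom at $2$ carrying the remaining mass. Let $Y\sim Q$ be independent of $X$.

In each case the sites are i.i.d.

**Divergence.** Let $x$ lie in a target of stage $j$ with parameters $(t,y,\pi)$, and let $t\le n\le2t$. The window $W$ lies inside the cell. All the mass of the cell is within $h/2$ of $x$, so all weights are at least $K(1/2)$.

By the law of large numbers and our choices, the following hold together with probability at least $3/4$:

- no later satellite is sampled;
- the number of core points satisfies $1\le\nu\le16at^{1-\alpha}$;
- the core points have the proportions required by Lemma 5.

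For Theorem 1, Chebyshev's inequality gives $\nu'\ge t\pi/2$ with probability at least $3/4$. Then $\nu'\rho(y)\ge\Lambda\nu$, and Lemma 5 yields $P(|\hat\theta_x|>B_0+j)\ge1/2$.

For Theorems 2 and 3, consider the event that exactly one observation falls at the cell's satellite and that its response is at least $y$. Its probability is at least $c/t$, with $c$ absolute. Given this event, the other $n-1$ observations are i.i.d. and conditioned to avoid that satellite. The three properties above still hold with probability at least $1/2$. Lemma 5 with $\nu'=1$ gives
$$\sum_{\mathbf n:\ t\le n\le2t}P(|\hat\theta_x|>B_0+j)\ge c,$$
where $c$ does not depend on $j$. Summing over the infinitely many targets containing $x$ proves (2). ∎

### Proof of Lemma 2

For $j\ge0$, let $\mathcal G_j$ be the convex set of functions $g:\mathcal X\to\mathbb R$ with $\int\xi(g)\,d\mu<\infty$ and $g(z)-2^jz$ non-increasing. Put
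$$\Phi_j=\inf_{g\in\mathcal G_j}\int R(z,g(z))\,d\mu(z)\le E\rho(Y).$$

By (3), a minimizing sequence is bounded in $L^1(\mu)$. Every point of $\mathcal X$ has positive mass on both closed sides, so monotonicity makes the sequence pointwise bounded. Helly's theorem and Fatou's lemma give a minimizer $g_j$.

This is an isotonic regression, and we use its usual cumulative-sum conditions **(Robertson, Wright and Dykstra 1988)**. Convexity and (3) justify differentiation under the integral. Hence $S_j$ is integrable and
$$\int S_j(g-g_j)\,d\mu\ge0\quad\text{for all }g\in\mathcal G_j.\tag{10}$$
In particular, $\int S_jw\,d\mu\ge0$ for every bounded non-increasing $w$. Therefore $\int S_j\,d\mu=0$, and
$$H_j(u)=\int_{z\le u}S_j\,d\mu\ge0.$$
Put $\nu_j(du)=H_j(u)\,du$.

(b) Let $F$ be a primitive of $f$. Fubini's theorem gives $\int S_jF\,d\mu=-\int f\,d\nu_j$. Since $w-F$ is non-increasing, (b) follows.

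(a) Apply (10) to $g=g_{j-1}+2^{j-1}z$. By convexity,
$$\Phi_{j-1}-\Phi_j\ge\int S_j(g_{j-1}-g_j)\,d\mu\ge-2^{j-1}\int zS_j\,d\mu=2^{j-1}\nu_j(\mathbb R).$$
These inequalities telescope.

(c) Let $t>\max\Theta_x$ be rational, so that $R'(x,t)>0$. Put $s_j(z)=R'(z,t+2^j(z-x))$.

For almost every $x$ and all large $j$, the integral of $s_j$ is positive on every interval of positive mass with least element $x$. For intervals of length at most a small $r$, this follows from $s_j\ge R'(\cdot,t)$ and Lemma 1(a). For longer intervals, the part on $[x,x+r]$ is bounded below by a fixed positive number. The integral of the negative part of $s_j$ beyond $x+r$ tends to zero by dominated convergence.

Suppose $g_j(x)>t$ for such a $j$, and put
$$w(z)=\big(g_j(z)-t-2^j(z-x)\big)_+1_{z\ge x}.$$
Then $g_j-w\in\mathcal G_j$, and $S_j\ge s_j$ where $w>0$. So (10) gives $\int s_jw\,d\mu\le0$. The superlevel sets of $w$ are intervals with least element $x$, so this forces $\mu\{w>0\}=0$.

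However, $\{w>0\}$ contains $I\cap[x,\infty)$ for some interval $I=\{z:g_j(z)-2^jz>u\}$ containing $x$, with $u$ rational. There are countably many such $I$, and almost every $x\in I$ has $\mu(I\cap[x,\infty))>0$.

Hence $\limsup_j g_j(x)\le\max\Theta_x$ almost everywhere. Reversing both axes gives $\liminf_j g_j(x)\ge\min\Theta_x$. Since $R'(x,\cdot)$ is continuous and vanishes on $\Theta_x$, (c) follows. ∎

### Proof of Lemma 3

We drop the index $b$ from $\ell$ and $\ell^*$, and put $v=\eta(\ell-t)$. By convexity,
$$E[\Delta_b(z,Y)\mid X=z]\ge\max\{R'(z,\ell^*(z))\,v(z),\ -R(z,t)\}.\tag{11}$$

*Case 1: ℓ takes no value in $J_1$ on $A\cap W$.* Choose $t=t_2$. On $A\cap W$ we have $|v|\ge\eta\varepsilon$, and $\ell^*$ lies outside $J_0$ on the side given by the sign of $v$. The conditional mean of $\tilde\Delta_b$ there is thus at least $4c_0$. By (11) and Lemma 1(a), for small $h$,
$$P(k\tilde\Delta_b)\ge4c_0\int_Ak\,d\mu-\int_{A^c}kR(\cdot,t_2)\,d\mu\ge c_0M_b.$$

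*Case 2: $\ell(z_0)\in J_1$ for some $z_0\in A\cap W$.* Then $|b|\ge2\varepsilon/h$, and by symmetry we take $b>0$. Choose $j$ with $\eta b/2<2^j\le\eta b$. This $j$ tends to infinity, uniformly in $b$, as $h\to0$. In particular $g_j(z_0)\in J_0$, by the definition of $A$.

The function $\ell-g_j$ increases at rate at least $(1-\eta)b$. Choose $z_*$ in the closure of $W\cap\mathcal X$ so that, within $W\cap\mathcal X$, we have $\ell\le g_j$ to the left of $z_*$ and $\ell\ge g_j$ to the right. Put $t=\ell(z_*)$.

We have $(1-\eta)b|z_*-z_0|\le|\ell(z_0)-g_j(z_0)|$. So $t$ is reached from $\ell(z_0)$ by moving towards $g_j(z_0)$, overshooting by at most $\eta d/(1-\eta)\le\varepsilon$. Thus $t\in J_1$.

For $z>z_*$ in $W\cap\mathcal X$,
$$g_j(z)\le t+2^j(z-z_*)\le\ell^*(z),$$
and both inequalities reverse for $z<z_*$. Therefore
$$\big(R'(z,\ell^*(z))-S_j(z)\big)\,v(z)\ge0\quad\text{on }W\cap\mathcal X.$$
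On $(A\cap W)\setminus O_b$ this product is at least $\kappa\eta\varepsilon=2c_0$, because $|\ell-t|\ge\varepsilon$ and $\ell^*\notin J_0$ there. With $w=kv1_{\rm near}$, (11) gives
$$P(k\tilde\Delta_b)\ge2c_0M_b+\int S_jw\,d\mu.\tag{12}$$

The near points of $W$ form an interval containing $z_*$. Any jumps of $w$ at its two ends are therefore downward. Inside it,
$$w'=\eta b\,[k+k'(z)(z-z_*)].$$
The last term can be positive only between $z_*$ and $x$, where $|z-z_*|\le h-|z-x|$. By (A3), $w'\le C_12^jk$. Lemma 2(b) now gives
$$\int S_jw\,d\mu\ge-C_12^j\int k\,d\nu_j.\tag{13}$$

It remains to compare this integral with $M_b$. Put $r_j=\varepsilon\eta2^{-j-1}$ and $M=\lceil2d/\varepsilon\rceil$. By (4),
$$O_b\subset\{z:r_j\le|z-x|\le Mr_j\}.$$
Colour the intervals $[ir_j,(i+1)r_j)$ by the residue of $i$ modulo $M+2$. Then $O_b$ contains no point with the colour of $x$.

Apply Lemma 1(a) to the restriction of $\mu|_A$ to each colour, with $\tau=C_12^j\nu_j/c_0$. Outside a subset of $A$ of measure at most $C2^j\nu_j(\mathbb R)$, we get
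$$C_12^j\int k\,d\nu_j\le c_0M_b$$
for every $h$ and every $b$ associated with $j$. By Lemma 2(a) and the Borel–Cantelli lemma, almost every $x\in A$ is exceptional for only finitely many $j$. Together with (12) and (13), this proves the lemma. ∎

### Proof of Lemma 4

Write $\phi=\mu(W_{\mathbf n})$. The indicator of a rectangle is a signed sum of the indicators of four quadrants intersected with $W_{\mathbf n}\times\mathbb R$. Bracket each coordinate by $O(n^{\gamma_0})$ open or closed half-lines, with gaps of mass at most $\phi n^{-\gamma_0}/16$ within that strip. It then suffices to show $|P_n-P|\le\phi n^{-\gamma_0}/8$ on $O(n^{2\gamma_0})$ fixed sets, each of probability at most $\phi$.

Use cubes of volume $V\asymp n^{1-\alpha-3\gamma_0}$. For one such set, the independent block sums lie in $[0,V]$ and have total variance at most $Vn\phi$. Bernstein's inequality bounds the probability of a deviation $cn^{1-\gamma_0}\phi$ by $2\exp(-c'n^{\gamma_0})$.

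Since $V=o(n^{1-\gamma_0}\phi)$, (5) bounds the total contribution of the coupling errors by
$$Cn^{1+2\gamma_0-(1-\alpha-3\gamma_0)\delta/N}.$$
Because $\delta>2Nq$, the exponent is less than $-1$ for small $\gamma_0$. ∎

### Proof of Lemma 5

Here the constants depend only on ρ and $K$. Measure the loss of a core point by $f_i(u)=\rho(Y_i-u)-\rho(Y_i)$. By (3), or by the boundedness of ψ, every core point satisfies $|f_i(u)|\le C\rho(|u|+B)$. Those with $|Y_i|\le B$ also satisfy $f_i(u)\ge c\rho(|u|+B)-C\rho(B)$.

Let ℓ have slope $b$, and suppose $|\ell|\le B$ somewhere in $[B',2B']$. Put $s=|b|B'+B$. Then $|\ell|+B\ge s/3$ on $[0,1]$, and $|\ell|+B\le2s$ on $[0,2B']$. The weighted core loss of ℓ is therefore at least
$$\nu\big[(c_1-C\varepsilon_0)\rho(s)-C\rho(B)\big].$$
For $b_1>0$, the weighted core loss of the line $\ell_1(\zeta)=b_1\zeta$ is at most
$$C\nu\big[\rho(b_1+B)+\varepsilon_0\rho(b_1B'+B)\big].$$

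*Suppose $\ell(y)>y/2$.* Take $b_1=\ell(y)/y$, so that the two lines have the same loss at the remote points. Since $B\le y/4$, we have $b\ge b_1/2>1/4$. Hence $b_1B'+B\le2s$ and $b_1+B\le6Bs/B'$. By convexity, $\rho(B)\le\rho(b_1+B)\le(6B/B')\rho(s)$. The loss of ℓ thus exceeds that of $\ell_1$ by at least
$$\nu\rho(s)\,(c_1-C\varepsilon_0-CB/B').$$
This is positive when $\varepsilon_0$ and $B/B'$ are small.

*Suppose $\ell(y)\le y/2$.* Take $b_1=1$. At each remote point, convexity gives
$$\rho(Y_i-\ell(y))-\rho(Y_i-y)\ge\rho(y/2)\ge c\rho(y).$$
So $\ell_1$ gains at least $c\Lambda\nu$ on the remote points, and it loses at most $C\nu\rho(B'+B)$ on the core. For large Λ it is strictly better than ℓ.

In neither case is ℓ a minimizer. ∎
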